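# Shifted Newton Methods Need Exponentially Many Steps for Sparse Optimal Transport, for Every Choice of Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-smooth Newton methods for quadratically regularized optimal transport handle singular Hessians by adding a multiple of the identity. We prove that no rule for choosing this shift makes the full-step iteration polynomial. There are $n\times n$ transport problems with $O(n)$-bit entries on which every sequence of shifted Newton steps from the origin that stays in the initial level set leaves 99% of the mass untransported for $2^{\Omega(n)}$ iterations. The shifts may be chosen with complete knowledge of the instance, so the bound covers trust-region, cubic-regularized and gradient-regularized Newton methods at once. The self-shifting method S5N also allows damped steps. We show that it needs $\Omega(1/\gamma)$ iterations on a $5\times5$ problem with regularization parameter $\gamma$, however it damps them, and that its local rate is only linear on an open set of costs. In contrast, a constant shift suffices for a polynomial bound if $\gamma$ is decreased gradually.

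## 1 Introduction

Quadratically regularized optimal transport (QROT; Blondel et al., 2018; Lorenz et al., 2021) is a standard way to compute sparse transport plans. Its dual is an unconstrained convex piecewise quadratic problem, which makes it a natural target for semi-smooth Newton methods. The generalized Hessians $V_k$ are singular, so these methods move along

$$p^k=-(V_k+\lambda_kI)^{-1}g_k,\qquad \lambda_k>0,\tag{1}$$

where $g_k$ is the gradient.

Performance depends strongly on the shift $\lambda_k$. The paper *A Semi-smooth, Self-shifting, and Singular Newton Method for Sparse Optimal Transport*, cited below as [S5N], documents this dependence and proposes an automatic rule. Its aim is a tuning-free method that is reliable far from the solutions and quadratic near them. However, its global theorem gives no iteration bound, and its local theorem uses a hypothesis that QROT need not satisfy.

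This raises a question about the whole approach: is there any way to choose the shifts that makes (1) efficient on every transport problem? The structure of the problem suggests that there should be. Quadratic-cost flows can be computed in strongly polynomial time (Végh, 2016). Moreover, $V_k$ is a graph Laplacian up to signs, so its nonzero eigenvalues have a polynomially bounded ratio.

In this article we show that for full steps the answer is no. Our contributions are as follows.

1. We prove an exponential lower bound on QROT that holds **for all shift sequences simultaneously**, at constant accuracy (Theorem 1).
2. We prove that the step size freedom of S5N does not rescue it. On a problem of fixed size it needs $\Omega(1/\gamma)$ iterations (Theorem 2).
3. We show that S5N converges only linearly on an open set of assignment costs, from an open set of starting points (Theorem 3).
4. We show that continuation in $\gamma$ reduces the cost of fixed accuracy to $O(n\log^3(1/\gamma))$ steps of the form (1) (Theorem 4). Tuning $\gamma$ is therefore exponentially more powerful than tuning the shift.

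## 2 Shifted Newton Methods

### 2.1 The Dual Problem

Let $\nu\in\Delta_n$ and $\nu'\in\Delta_m$ be probability vectors, $C\in\mathbb R_+^{n\times m}$ a cost matrix, and $\gamma>0$. With $x=(\alpha,\beta)$ and $(\alpha\oplus\beta)_{ij}=\alpha_i+\beta_j$, the dual objective is

$$f(x)=\tfrac12\|(\alpha\oplus\beta-C)_+\|_F^2-\gamma\langle\nu,\alpha\rangle-\gamma\langle\nu',\beta\rangle .$$

Write $f^*=\min f$, $g=\nabla f$ and $\Pi(x)=\gamma^{-1}(\alpha\oplus\beta-C)_+$. At every minimizer, $\Pi(x)$ is the unique optimal plan (Lorenz et al., 2021). In general, $g(x)/\gamma$ is the vector of marginal errors of $\Pi(x)$. As in [S5N], we use the generalized Hessian

$$V=\begin{pmatrix}\operatorname{diag}(\sigma\mathbf 1)&\sigma\\ \sigma^T&\operatorname{diag}(\sigma^T\mathbf 1)\end{pmatrix},\qquad \sigma_{ij}=\mathbf 1\{\alpha_i+\beta_j\ge C_{ij}\}.$$

An entry with $\sigma_{ij}=1$ is called *active*. Changing the sign of $\beta$ turns $V$ into the Laplacian of the bipartite graph of active entries.

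### 2.2 The Algorithms

**Definition 1.** A *shifted Newton run* is a sequence $x^{k+1}=x^k+p^k$, with $p^k$ given by (1) for arbitrary $\lambda_k>0$, such that $f(x^k)\le f(x^0)$ for all $k$.

This includes the accepted iterates of every monotone method with steps of the form (1), and of nonmonotone methods that stay in the initial level set. Rejected trials and the work of finding the shifts are not counted.

S5N sets $\lambda_k=\mu_k\|g_k\|^\delta$ and tries $x^k+\eta_kp^k$ for any $\eta_k\in[\tilde m,\tilde M]$. Let $\rho_k$ be the actual decrease divided by the decrease predicted by the quadratic model with gradient $g_k$ and Hessian $V_k$. The trial is accepted if $\rho_k>0$, and

$$\mu_{k+1}=\begin{cases}4\mu_k,&\rho_k<\rho_0,\\ \max\{\mu_k/2,\kappa\},&\rho_k\ge1-\rho_0,\\ \mu_k,&\text{otherwise.}\end{cases}$$

Here $\mu_0,\kappa,\tilde m>0$, $\rho_0\in(0,\frac12)$ and $\delta\in[1,2]$, with defaults $\delta=\tilde M=1$. The recommended step size selection returns $\eta_k=1$ whenever the full step decreases $f$. We omit the stopping test.

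### 2.3 Convergence Analysis

Our main result is the following.

**Theorem 1.** *There is an absolute constant $A$ with the following property. For each integer $\ell\ge1$ and $n=16\ell+17$, there are $\nu=\nu'\in\Delta_n$ with $\nu_n=0.99$ and a symmetric $C\in(0,1]^{n\times n}$, all with rational entries of $O(\ell)$ bits, such that for every $0<\gamma\le2^{-A\ell}$, every shifted Newton run from $x^0=0$ and every $k\le2^\ell$, the last row of $\Pi(x^k)$ is zero and*

$$f(x^k)-f^*\ge0.99\,\big(f(x^0)-f^*\big).$$

For $\gamma=2^{-A\ell}$, this is a lower bound of $\gamma^{-1/A}$ iterations with $n=O(\log(1/\gamma))$.

The theorem also covers Euclidean trust-region methods with exact subproblem solutions. Their steps satisfy $(V_k+\lambda I)p=-g_k$ for some $\lambda\ge0$ (Moré & Sorensen, 1983). The value $\lambda=0$ is impossible here, because the last row has no active entry.

Theorem 1 allows all shifts and takes full steps. The next result allows all of S5N's step sizes and takes its shifts.

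**Theorem 2.** *Let $\delta=\tilde M=1$, and fix the other parameters of S5N. There are $c>0$ and a positive vector $\nu=\nu'\in\Delta_5$ such that, for all sufficiently small $\gamma$, some $C\in[0,1]^{5\times5}$ has the following property. For S5N started at $0$, with any step sizes $\eta_k\in[\tilde m,1]$, the last row of $\Pi(x^k)$ is zero for all $k\le c/\gamma$.*

Fast local convergence can fail as well.

**Theorem 3.** *Let $n=m=5$, let the marginals be uniform, and fix $\gamma>0$. There are $\bar\lambda>0$ and a nonempty open set of cost matrices, each having a minimizer $x^*$ with the following property. Every neighborhood of $x^*$ contains a nonempty open set of starting points from which full steps with any shifts $\lambda_k\in(0,\bar\lambda]$ satisfy*

$$\frac1{25}\le\frac{f(x^{k+1})-f^*}{f(x^k)-f^*}\le\frac1{10}\qquad\text{for all }k.$$

*If $\lambda_k\to0$, the ratio tends to $1/16$. When the neighborhood is small enough, S5N with its recommended step size selection generates such a sequence, with $\lambda_k\to0$.*

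This does not contradict the quadratic rate theorem of [S5N]. Part 3 of Assumption 3 there forces $g$ to be differentiable near $x^*$, which fails in our example.

Finally, the obstruction in Theorem 1 disappears if $\gamma$ is allowed to vary.

**Theorem 4.** *Let $C\in[0,1]^{n\times m}$, $\gamma,\zeta\in(0,1]$ and $J=\lceil\log_2(1/\gamma)\rceil$. Start at $0$. For $i=0,\dots,J$, use the regularization parameter $\gamma_i=2^{J-i}\gamma$ and take full steps with shift $6(J+1)(n+m)$ until*

$$\|g\|\le\zeta_i\gamma_i,\qquad \zeta_i=\frac{J+1+i}{2J+2}\,\zeta .$$

*This takes at most $512(n+m)(J+1)^3/\zeta^2$ steps and ends with marginal error $\|g\|/\gamma\le\zeta$.*

On the instances of Theorem 1 with $\gamma=2^{-A\ell}$, fixed accuracy therefore takes $O(n^4)$ steps with continuation. Table 1 summarizes the results, and Appendix B contains the proofs.

Table 1: Behavior of the iteration (1) on QROT. Iteration counts refer to fixed accuracy.

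| Shifts | Step sizes | Continuation | Result |
|---|---|---|---|
| Arbitrary | Full | No | $2^{\Omega(n)}$ iterations |
| S5N | Arbitrary in $[\tilde m,1]$ | No | $\Omega(1/\gamma)$ iterations for $n=5$ |
| Any small shifts, or S5N | Full | No | Only linear local convergence |
| Constant | Full | Yes | $O((n+m)\log^3(2/\gamma))$ iterations |

## 3 The Hard Transport Problem

### 3.1 Particle Form

Take a positive vector $b\in\mathbb R^n$ with sum $S$, a symmetric matrix $c$, a vector $u^0$, and $R>0$. They define the instance

$$\nu=\nu'=b/S,\qquad C=(c-u^0\oplus u^0)/R.\tag{2}$$

By symmetry, iterates starting at $0$ satisfy $\alpha=\beta=(u-u^0)/R$ for some $u$. We call $u_i$ the *position* of particle $i$ and $b_i$ its *force*. Put

$$y=u\oplus u-c,\qquad \hat\gamma=\gamma R/S,\qquad \Phi(u)=\tfrac14\|y_+\|_F^2-\hat\gamma\langle b,u-u^0\rangle .$$

Then $f=2\Phi/R^2$. An edge $ij$, possibly a loop, is active when $y_{ij}\ge0$. In these coordinates the direction (1) is

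$$p=-(Q+\lambda I)^{-1}\nabla\Phi,\qquad \nabla\Phi=y_+\mathbf 1-\hat\gamma b,\qquad (Qp)_i=\sum_j\sigma_{ij}(p_i+p_j).$$

Give a full step the *duration* $\tau=\hat\gamma/\lambda$ and the *velocity* $v=p/\tau$. Let $\pi=y/\hat\gamma$, and use a superscript $+$ for values after the step. The Newton equation has the two forms

$$v_i=b_i-\sum_j\sigma_{ij}\pi^+_{ij},\tag{3}$$

$$v=\lambda(Q+\lambda I)^{-1}\xi,\qquad \xi_i=b_i-\sum_j\sigma_{ij}\pi_{ij}.\tag{4}$$

Thus a particle with no active edge rises at speed $b_i$, and particles in contact push each other down. Choosing a shift means choosing how long to wait before updating the active set. A step cannot run far past a collision without leaving the level set, so every collision forces an iteration. We will make $O(\ell)$ particles collide $2^\ell$ times.

### 3.2 The Construction

Fix a sufficiently large absolute integer $K$. For each *level* $j=0,\dots,\ell$, put

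$$D_j=(2K)^j,\qquad d_j=K^{-j-1}.$$

Level $j$ consists of two *units*, indexed by $\theta\in\{3/8,7/8\}$. For each unit define

$$a=\frac{2K^j}{3\theta+1}\in[K^j/2,K^j],\qquad \varphi=\theta2^j .$$

A unit has four *pairs*. Each pair consists of a *strong* particle of force $2a$ and a *weak* particle of force $a$. A *clock with alarm $\varphi'$* is a pair joined by an edge of cost $3a\varphi'$.

At level $0$, all four pairs are clocks with alarm $\varphi$. At level $j\ge1$, write $D=D_{j-1}$ and $d=d_j$. Three of the pairs are clocks, with alarms

$$\varphi-\frac{25D}{a}+\frac{D}{500a},\qquad \varphi+\frac{4d}{a},\qquad \varphi+\frac{8d}{a}.\tag{5}$$

The fourth pair consists of a weak *plate* $z$ and a strong *hammer* $h$. With $\omega=a\varphi-24D$, their costs are

$$c_{zz}=2\omega,\qquad c_{zh}=\omega+2a\varphi,\qquad c_{zi}=\omega\quad\text{for all 16 particles $i$ of level }j-1 .$$

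A particle of level $j$ starts at $u_i^0=-b_i2^j/4$. The last particle, $n$, starts at $0$ and has 99 times the total force of the others. Let $R=1000\cdot2^\ell S$, and give every unlisted edge the cost $u_i^0+u_j^0+R$. The instance (2) has the size, range and bit length stated in Theorem 1.

Level $j$ repeats a cycle of length $2^j$, and resets level $j-1$ twice per cycle. In a reset, a rising plate pushes the lower level down to position $0$ and stops at its own loop. The hammer then drives the plate away, and the lower level starts again.

The difficulty is that Newton's model also lets active edges pull. A run could use this to keep particles attached and skip their collisions. The clocks prevent it by forcing iterations just after each impact. Lemmas 3 and 4 show that the unwanted edges then become inactive, and that no sequence of shifts restores them during that stage. The loop erases the errors of the preceding cycle, so errors do not accumulate.

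## 4 Related Work

**Newton-type Methods.** Steps of the form (1) arise in trust-region methods (Moré & Sorensen, 1983), cubic regularization (Nesterov & Polyak, 2006) and gradient regularization (Doikov et al., 2024). For semi-smooth gradients, Alphonse et al. (2025) prove a global $O(1/k)$ rate in the convex case and a linear rate under a Polyak–Łojasiewicz condition. Theorem 1 shows that on QROT no shift rule turns such guarantees into polynomial iteration bounds.

Fast local convergence to non-isolated solutions is known under smoothness or uniform semi-smoothness assumptions (Li et al., 2004; Hu et al., 2022; Charisopoulos & Davis, 2022). Ding et al. (2026) obtain superlinear convergence for degenerate polyhedral projection, including QROT, by changing the dual representative between Newton steps. Theorem 3 shows that a vanishing shift alone does not achieve this.

**Lower Bounds.** The lower bounds of Cartis et al. (2010) and Arjevani et al. (2019) for second-order methods use functions whose number of pieces or dimension grows with the iteration count. They are not exponential in the input size. Exponential examples go back to Klee & Minty (1972) for linear programming and Zadeh (1973) for network flows.

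Closest in spirit to Theorem 1 is the bound of Bach et al. (2025), which holds for every pivot rule of the active-set method. It concerns convex maximization over a specially built polytope. Here the problem is convex minimization, and the constraint matrix is the fixed transportation matrix. Doubling the number of events with each level is a familiar idea (Zadeh, 1973; Disser & Skutella, 2013; Cominetti et al., 2021). Our addition is a reset mechanism that works for every sequence of shifts.

**Computational OT.** Lorenz et al. (2021) use a fixed shift with a line search, and [S5N] replaces this by an adaptive rule. Theorem 4 applies the classical idea of $\varepsilon$-scaling (Bertsekas, 1988; Schmitzer, 2019). Its purpose is to establish the separation, and it is not meant to compete with specialized flow algorithms.

## 5 Conclusion

No choice of shifts makes full Newton steps polynomial for sparse optimal transport. S5N can be slow both globally and locally, even on $5\times5$ problems, while continuation in the regularization parameter gives a polynomial bound at fixed accuracy.

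These are worst-case results in exact arithmetic, and the marginals in Theorem 1 span an exponential range. We do not settle the case in which the shifts and the step sizes are both arbitrary.

## References

- [S5N] A semi-smooth, self-shifting, and singular Newton method for sparse optimal transport. Manuscript.
- A. Alphonse, P. Dvurechensky, I. Papadopoulos, C. Sirotenko. LeAP-SSN: a semismooth Newton method with global convergence rates. arXiv:2508.16468, 2025.
- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
- E. Bach, Y. Disser, S. Huiberts, N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.
- D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 1988.
- M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018.
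- C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- V. Charisopoulos, D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.
- R. Cominetti, J. Correa, N. Olver. Long term behavior of dynamic equilibria in fluid queuing networks. arXiv:2112.10412, 2021.
- C. Ding, F. Feng, X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.
- Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.
- N. Doikov, K. Mishchenko, Yu. Nesterov. Super-universal regularized Newton method. *SIAM J. Optim.*, 2024.
- M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.*, 1973.
- J. Hu, T. Tian, S. Pan, Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127, 2022.
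- D.-H. Li, M. Fukushima, L. Qi, N. Yamashita. Regularized Newton methods for convex minimization problems with singular solutions. *Comput. Optim. Appl.*, 2004.
- D. Lorenz, P. Manns, C. Meyer. Quadratically regularized optimal transport. *Appl. Math. Optim.*, 2021.
- J. Moré, D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
- Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.
- L. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 2016.
- N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.*, 1973.

## A Additional Definitions

This appendix and Sections B.1–B.2 concern at most $2^\ell$ steps of a run on the instance of Section 3.2. Constants in $O(\cdot)$ are absolute and independent of $K$. Set

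$$\varepsilon=\frac{K^{-2\ell-1}}{1000\cdot2^\ell},\qquad\text{and assume}\qquad \gamma\le\Big(\frac{\varepsilon}{100\,n^3\,2^\ell R}\Big)^2.\tag{6}$$

The last bound is at least $2^{-A\ell}$ for an absolute constant $A$.

**Time.** The *iterate times* are $t_0=0$ and $t_{k+1}=t_k+\tau_k$. We interpolate positions linearly between them. An edge is *active at time* $t\in[t_k,t_{k+1})$ if it is active at iterate $k$. A particle with no active edge is *free*, and by (3) its velocity is exactly $b_i$. A step is *long* if $\tau_k\ge100\varepsilon$.

**Rigid velocity.** The *rigid velocity* $w$ is the orthogonal projection of $b$ onto

$$\ker Q=\{p:\ p_i+p_j=0\text{ for all active }ij\}.$$

It vanishes on any component of the active graph that has a loop. On a tree component with color classes $U,U'$, it equals $(b(U)-b(U'))/(|U|+|U'|)$ on $U$ and the negative of this on $U'$. Here $b(U)=\sum_{i\in U}b_i$.

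**Cycles.** The cycles of level $j$ start at the times $s=2^j(r+\frac14)$, for $r=0,1,\dots$ A particle of level $j$ is *aligned* for that cycle at time $t$ if $|u_i(t)-b_i(t-s)|\le d_j$. A pair is *in contact* if its edge has $|y|\le\varepsilon$.

For $t\ge s+\varphi$, the *nominal positions* of the strong and weak members of a pair are

$$2a\varphi+\tfrac a2(t-s-\varphi),\qquad a\varphi-\tfrac a2(t-s-\varphi).$$

At the end of the cycle, substitution gives the following *terminal positions*. Every strong particle is at $D_j$. Every weak particle is at $D_j/17$ or $13D_j/29$, and is at least $D_j/29$ below the value $a\varphi$ of its unit.

**Windows.** For a unit of level $j\ge1$ and a cycle start $s$, put $T=s+\varphi$. The corresponding *window* is the interval $(T-30D/a,\ T+10D/a)$, of length $O(2^j/K)$. The times $T$ are exactly the cycle starts of level $j-1$ other than the first. For large $K$, windows of the same level or of adjacent levels are therefore disjoint.

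## B Proofs of Theorems

### B.1 Technical Lemmas

**Lemma 1.** *Under (6), the following statements hold.*

1. *At all times $y_{ij}\le\varepsilon$, and $|y_{ij}|\le\varepsilon$ whenever $ij$ is active.*
2. *Over any time interval, the displacement of each particle differs from the integral of its rigid velocity by at most $\varepsilon/5$.*
3. *In a long step, $\|v-w\|_\infty\le1/100$.*
4. *Any collection of steps with total duration at least $d_j/K^j$ contains a long step.*

*Proof.* At an iterate, let $Y=\|y_+\|_F$. The level set condition gives

$$\tfrac14Y^2\le\hat\gamma\langle b,u-u^0\rangle=\frac{\gamma R}{2}\sum_{i,j}\nu_i\nu_j(y_{ij}+RC_{ij})\le\frac{\gamma R}2(Y+R).$$

Hence $Y\le4R\sqrt\gamma\le\varepsilon/2$.

The vector $y_+\mathbf 1$ is orthogonal to $\ker Q$. Therefore $p=\tau w+r$, where

$$r=(Q+\lambda I)^{-1}\big(\hat\gamma(b-w)-y_+\mathbf 1\big)$$

and the vector in parentheses lies in the range of $Q$. Every eigenvalue of $Q$ is an eigenvalue of $V$. The nonzero Laplacian eigenvalues of a graph on $2n$ vertices are at least $1/(4n^2)$ (Fiedler, 1973). Thus

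$$\|r\|\le4n^2(\gamma R+\sqrt n\,Y)\le20n^3R\sqrt\gamma\le\frac{\varepsilon}{5\cdot2^\ell}.$$

Statements 1–3 follow, since $w_i+w_j=0$ on active edges and there are at most $2^\ell$ steps. Statement 4 follows from the choice of $\varepsilon$. ∎

**Lemma 2.** *Consider a pair of level $j$ during a period in which no edge at its particles, except possibly the pair edge, is active.*

1. *Once in contact, the pair stays in contact. Its members then move with velocities $a/2$ and $-a/2$, up to a total position error $\varepsilon$.*
2. *Suppose it is a clock with alarm $\varphi'$ and is aligned at some time before $s+\varphi'-d_j/a$. Then it stays free until its edge becomes active, at an iterate time within $d_j/a$ of $s+\varphi'$.*

*Proof.* The value $y$ of the pair edge increases while the edge is inactive, and Lemma 1 applies while it is active. So contact persists. By (3), the difference of the two positions grows at the exact rate $a$. This proves the first statement.

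While an aligned clock is free, $|y-3a(t-s-\varphi')|\le2d_j$. Thus $y\le-d_j$ until time $s+\varphi'-d_j/a$. If the clock stayed free until $s+\varphi'+d_j/a$, we would have $y\ge d_j>\varepsilon$, contrary to Lemma 1. ∎

In the next three lemmas we fix a unit of level $j\ge1$, with plate $z$ and hammer $h$. We call the particles of level $j-1$ the *lower* particles, and write $(q,q')$ for a lower pair, with $q$ strong. All lower forces lie in $[\frac12,4a/K]$.

**Lemma 3.** *Consider consecutive steps in which the only edges that can be active at $z$ and the lower particles are the edges $zq$ and $qq'$. Suppose the first step is long and has all eight edges $zq$ active. Then in each later step, exactly these eight edges are active there.*

*Proof.* In the first step the component of $z$ is a tree with at most 17 vertices, so $w_z\ge a/18$. Hence $v_z\ge a/20$ and $v_q\le-a/20$.

If $qq'$ is active, then $v_{q'}\ge a/20>b_{q'}$, and (3) gives $\pi^+_{qq'}<0$. If it is inactive, its value decreases because $v_q+b_{q'}<0$. In both cases, (3) at $q$ gives $\pi^+_{zq}\ge b_q+a/20$. At the next iterate the active graph is therefore the star of edges $zq$, and

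$$\xi_z\ge a/20,\qquad \xi_q\le-a/20\quad\text{for all }q.\tag{7}$$

Suppose this description holds at some iterate, and take any $\lambda>0$. After changing signs at the leaves, $Q$ is the Laplacian of the star, so $\lambda(Q+\lambda I)^{-1}$ is a stochastic matrix. By (4), $v$ also satisfies the inequalities (7). Then $\pi^+_{zq}=b_q-v_q>0$, every $y_{qq'}$ decreases, and $\xi^+=v$ on the star. So the description persists. ∎

**Lemma 4.** *Consider consecutive steps in which every active edge at $z$, $h$ or a lower particle is one of the listed edges of $z$. Suppose the first step is long, has $zh$ active, and starts with $u_i\ge-2\varepsilon$ for all lower $i$. After any subsequent long step, $zh$ is the only active edge there in all remaining steps.*

*Proof.* Write $\pi_i=\pi_{zi}$. We use the invariant

$$zz\text{ is inactive},\qquad \pi_h\ge\pi_i\ \text{ for all lower }i,\qquad \xi_z\le-a/20.\tag{8}$$

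It implies that $zh$ is active. Let $I$ be the set of active neighbors of $z$ other than $z$ itself, so that $|I|\le17$.

*Every step preserves (8).* For $i\in I$ we have $\pi_i^+=\pi_i+(v_i+v_z)/\lambda$. Combining this with (3) gives

$$(1+\lambda)\pi_i^+=\lambda\pi_i+b_i+v_z,\qquad (1+\lambda+|I|)\,v_z=\lambda\xi_z+a-b(I).$$

Since $b(I)\ge2a$, the second identity gives $v_z\le-a/20$. Hence the loop and all inactive edges $zi$ remain inactive. The first identity shows that $\pi_h^+$ is the largest of the $\pi_i^+$ with $i\in I$. It is positive because $\sum_I\pi_i^+=a-v_z>0$. Finally, $\xi_z^+=a-\sum_I(\pi_i^+)_+\le v_z$.

*The first step establishes (8).* Suppose first that the loop is inactive. Then $w_z\le-a/18$, so $v_z\le-a/20$ and inactive edges remain inactive. For $i\in I$ we have $\pi_i^+=b_i-v_i$, and these velocities differ by at most $1/50$. So $\pi_h^+$ is the largest, and we conclude as above.

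Suppose instead that the loop is active. Then $u_z\ge\omega-\varepsilon$ throughout the step. A free lower particle would rise by at least $50\varepsilon$ and violate $y_{zi}\le\varepsilon$. Hence all 17 neighbors are active. The rigid velocity vanishes on this component, so each $\pi_i^+$ is within $1/100$ of $b_i$, and

$$\pi_{zz}^+=a-v_z-\sum_I\pi_i^+<0 .$$

Again (8) holds after the step.

In a subsequent long step, every lower $i\in I$ has $v_i\ge a/20>b_i$, so $\pi_i^+<0$. By the first part of the proof, none of these edges becomes active again. ∎

**Lemma 5.** *Assume the following for a window of the unit.*

- *At its beginning, the eight particles of the unit are aligned.*
- *At its beginning, the lower pairs are in contact and within $O(D/K)$ of their terminal positions.*
- *During the window, only pair edges and the listed edges of $z$ can be active at these 24 particles.*

*Then the following statements hold.*

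1. *At the end of the window, the lower particles are free and aligned for the cycle starting at $T$.*
2. *At that time the four pairs of the unit are in contact and within $O(D_j/K)$ of their nominal positions, and $u_z=\omega-5D+O(d)$. These constants do not depend on the constant in the assumption.*
3. *Throughout the window, lower particles are below $1.1D$. Each weak lower particle is at least $D/40$ below the value $a\varphi$ of its own unit.*

*If the third assumption is known only up to some time in the window, statement 3 holds up to that time.*

*Proof.* All rigid speeds under consideration are at most $2a$. A lower particle outside the component of $z$ has rigid speed $O(a/K)$, which amounts to a distance $O(D/K)$ over the whole window. Lemma 1 gives $u_z\le\omega+\varepsilon/2$, so the aligned hammer stays free until $T-d/a$.

*Step 1: the lower pairs separate.* Put $T_0=T-25D/a$. In free flight, the plate would be within $d$ of $\omega-D$ at time $T_0$. Hence there is a time $T_0'=T_0-O(D/(Ka))$ up to which the plate is free and at which every $y_{zq}\ge-O(D/K)$.

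Let $T_1$ be the first time at which $u_z=\omega-D/2$. Until then the loop is inactive. The edges $zq'$ are inactive too, as long as all $u_{q'}<0.46D$. We work under this last condition and verify it with room to spare.

In this regime $a/18\le w_z\le a$, so

$$T_0+0.4D/a\le T_1\le T_0+10D/a .$$

The rigid rate of change of $y_{zq}$ is zero while $zq$ is active and at least $a/20$ otherwise. Since $y_{zq}\le\varepsilon$, this edge is inactive for a total time $O(D/(Ka))$ in $[T_0',T_1]$.

All eight edges $zq$ are therefore active during at least half of $[T_0,T_0+D/(1000a)]$. By Lemma 1, they are all active in some long step that meets this interval. The first clock in (5) forces that step to end by $T_0+D/(500a)+d/a$. Between $T_0'$ and this time, no lower particle moves by more than $D/400$.

By Lemma 3, the weak lower particles are free from the end of that step until $T_1$. They thus stay within $D/300$ of their terminal positions. In particular, they lie in $[D/20,\,0.452D]$, which verifies the condition above. At $T_1$ we have $u_q=D/2+O(\varepsilon)$ and $y_{qq'}\le-D/3$.

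*Step 2: the lower particles return to zero.* Consider the interval $[T_1,T-d/a]$. While the lower pair edges are inactive, the component of $z$ is a star, possibly with a loop. Then $w_z=0$ if the loop is active, and $w_z\ge a/18$ otherwise. Every lower particle has $w_i\le b_i$ and rises by at most $O(D/K)$. So the lower pair edges do stay inactive.

The loop must become active by $T_1+10D/a\le T-5D/a$. From then until $T-d/a$ we have $u_z\ge\omega-\varepsilon$, and hence $u_i\le2\varepsilon$ for all lower $i$.

For a lower bound, note that each lower particle is either free and rising or satisfies $|y_{zi}|\le\varepsilon$. In the second case $u_i\ge\omega-u_z-\varepsilon\ge-2\varepsilon$. Since $u_i(T_1)>0$, the bound $u_i\ge-2\varepsilon$ holds for as long as the lower pair edges are inactive. In particular, $|u_i(T-d/a)|\le2\varepsilon$.

*Step 3: the lower particles are released.* During $[T-d/a,T+9d/a]$, no particle under consideration moves by more than $20d+\varepsilon$. The lower pair edges have cost at least $D/2$, so they remain inactive.

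At the beginning of this interval, $y_{zh}\ge-3d-\varepsilon$. Its rigid rate is zero while $zh$ is active and at least $2a$ otherwise. So $zh$ is inactive for a total time of at most $2d/a$. By Lemma 1, it is active in a long step that starts before $T+3d/a$.

The second and third clocks force iterate times in $[T+3d/a,T+5d/a]$ and $[T+7d/a,T+9d/a]$. The long step just found ends no later than the first of these times. Another long step lies between the two.

By Lemma 4, from time $T+9d/a$ on, the lower particles are free and $zh$ is active. At that time

$$|u_i-b_i(t-T)|\le22d\le d_{j-1}.$$

The lower particles stay within $O(D/K)$ of zero for the rest of the window. Their pair edges therefore remain inactive, and Lemma 4 continues to apply. This proves statement 1.

At time $T+9d/a$, the pair $(u_h,u_z)$ is within $O(d)$ of $(2a\varphi,\omega)$. Statement 2 now follows from Lemma 2, because $a\varphi-\omega=24D$ and the alarms differ from $\varphi$ by $O(D/a)$.

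Statement 3 follows from the bounds in the three steps, since $1/29-1/300>1/40$. Each position bound at time $t$ used only the speed bounds and the clock alarms that precede $t$. This gives the final assertion. ∎

### B.2 Proof of Theorem 1

Since $\|w\|_\infty\le S$, no particle moves by more than $2^\ell S+\varepsilon$ before time $2^\ell$. All unlisted edges are therefore inactive during this period.

Suppose, for a contradiction, that $t_k\ge2^\ell$ for some $k\le2^\ell$. No window contains the time $2^\ell$. We claim that throughout $[0,2^\ell]$:

- (a) every particle of level $j$ is strictly below $1.5D_j$;
- (b) every plate of level $j$, outside its own windows, is strictly below $\omega-2D_{j-1}$.

Both statements hold at time $0$. Suppose that one of them first fails at time $t^*$.

Before $t^*$, a plate outside its windows has $y<-D_{j-1}/2$ on its loop and on all its edges to the lower level. These edges are inactive by Lemma 1. Windows of equal or adjacent levels are disjoint, so the third assumption of Lemma 5 holds before $t^*$. Outside the windows that involve it, each pair is isolated in the sense of Lemma 2.

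Now follow the windows in order of their starting times. Each level starts exactly aligned for its first cycle. A unit that is aligned for a cycle stays free and aligned until its own window. By Lemma 5 it leaves that window with its pairs in contact, within $O(D_j/K)$ of their nominal positions. For level $0$, the same conclusion follows from Lemma 2.

Lemma 2 preserves this description until the next window of level $j+1$. That window begins $O(2^j/K)$ before the end of the cycle, so the pairs are then within $O(D_j/K)$ of their terminal positions. Lemma 5 aligns level $j$ for its next cycle. Thus the first two assumptions of Lemma 5 hold in every window begun before $t^*$, with constants that do not grow.

This description bounds all positions in level $j$ by $1.1D_j$. Inside a unit's own window, we use that its particles move by only $O(D_j/K)$.

It also bounds each plate outside its own windows by $\omega-4D_{j-1}$. Before its window this follows from alignment, and after it from Lemma 5(2). While its level is being reset, it follows from Lemma 5(3), because $D_j/40\ge28D_{j-1}$. By continuity, neither (a) nor (b) fails at $t^*$. This proves the claim.

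Consequently, level $0$ is aligned for every cycle that starts before $2^\ell$. By Lemma 2, there is an iterate time within $2/K$ of $r+5/8$ for each $r=0,\dots,2^\ell-1$. These are $2^\ell$ distinct iterate times strictly between $t_0$ and $t_k$, which contradicts $k\le2^\ell$.

Hence $t_k<2^\ell$ for all $k\le2^\ell$. All edges at particle $n$ are unlisted, so the last row of $\Pi(x^k)$ is zero. Moreover,

$$f(0)-f(x^k)\le2\gamma\,\frac{2^\ell S+\varepsilon}{R}\le0.003\gamma .$$

The last row of $C$ consists of ones. Taking $\alpha_n=1$ and all other dual variables zero gives $f(0)-f^*\ge0.99\gamma$. The two inequalities complete the proof. ∎

### B.3 Proof of Theorem 2

Fix $G$ large in terms of $\tilde m$, and put $B=G^{7/5}$ and $E=G^{6/5}$. In this proof, constants in $O(\cdot)$ depend only on $\tilde m$, and $o(1)$ refers to $G\to\infty$.

Use five particles $1,2,1',2',5$ with forces $B+1,B+1,B,B,G$. In (2), take $u^0=0$ and $R=S/\gamma$, so that $\hat\gamma=1$. The costs are

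$$c_{11}=c_{11'}=c_{22'}=0,\qquad c_{22}=2E,\qquad c_{12'}=B,\qquad c_{21'}=B+2E,$$

and all other edges cost $R$. We take $\gamma$ so small that $R$ is large in terms of $G$ and the parameters of S5N.

Write $l_i=y_{ii}$, $s_i=y_{ii'}$, $e_1=y_{12'}$ and $e_2=y_{21'}$. Then

$$e_1=\tfrac12(l_1-l_2)+s_2-B-E,\qquad e_2=\tfrac12(l_2-l_1)+s_1-B-E.\tag{9}$$

Hats denote values at $u+p$. Since $\eta\le1$, trial values are convex combinations of current and hatted values. With the terms of inactive edges omitted, the Newton equations are

$$\begin{aligned}\hat l_1+\hat s_1+\hat e_1&=B+1-\lambda p_1,&\qquad \hat s_1+\hat e_2&=B-\lambda p_{1'},\\ \hat l_2+\hat s_2+\hat e_2&=B+1-\lambda p_2,&\qquad \hat s_2+\hat e_1&=B-\lambda p_{2'}.\end{aligned}\tag{10}$$

Both (9) and (10) are symmetric in the indices 1 and 2. Up to this symmetry we define two kinds of state, each with $s_1,s_2\in[0,2B]$:

- *Launch:* $l_1\in[0,3B]$, $\ l_2\in[-3E,0)$, and $e_1,e_2<0$.
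- *Return:* $l_1\in[-3E,3B]$, $\ 0\le l_2=O(G^2)$, $\ e_1<0\le e_2$, and $2l_1\le e_2$.

The starting point is a launch state. The shift is $\lambda=\hat\mu\|\nabla\Phi\|$, where $\hat\mu=\sqrt2\mu/R$. For large $R$, the initial value and the floor of $\hat\mu$ are below $8/G^3$.

We prove three statements by induction, for as long as $u_5\le R/4$. Every iterate is a launch or return state. We always have $\hat\mu\le8/G^3$. Each accepted step moves particle 5 by at most a constant independent of $\gamma$. These statements keep the edges of cost $R$ inactive, so $\|\nabla\Phi\|\ge G$.

*Launch steps.* Here $\|\nabla\Phi\|=O(B)$. Hence $\lambda=O(G^{-8/5})$, and $\tau=\eta/\lambda$ satisfies $B=o(\tau)$. Solving (10) gives

$$\hat l_1=1+o(1),\qquad \hat s_1,\hat s_2=B+O(1),\qquad p_2-p_{2'}=1/\lambda .$$

The trial point therefore has $l_2=\tau+O(B)$, $e_2=\tau/2+O(B)$ and $e_1=-\tau/2+O(B)$.

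The predicted decrease of $\Phi$ is at least $\eta\lambda\|p\|^2\ge G^2\tau$. If $\tau\le G^2/2$, the model error is $\frac14l_2^2+\frac12e_2^2\le\tau^2$, so $\rho\ge\frac12>\rho_0$. Thus $\mu$ is quadrupled only if $\tau>G^2/2$. In that case $\hat\mu\le\lambda/G<2/G^3$, so the bound on $\hat\mu$ is preserved.

A rejected trial leaves the state unchanged. An accepted trial decreases $\Phi$, which requires

$$\tfrac14\big(\tau-O(B)\big)^2\le(G^2+1)\tau+O(B^2).$$

So $\tau=O(G^2)$, and the new point is a return state.

*Return steps.* Here $\|\nabla\Phi\|=O(l_2+B)=O(G^2)$, and so $\lambda=O(1/G)$. On the first four particles the active graph is connected and has a loop. Hence $Q$ has a bounded inverse there, and $\lambda p=O(G)=o(E)$.

Equations (9) and (10) give $\hat s_i=B+O(E)$, $\hat e_1<0$, and

$$(\hat l_1,\hat l_2,\hat e_2)=\begin{cases}(-E/3,\ E/3,\ -E/3)+O(G),&l_1\ge0,\\ (-2E,\ 0,\ 0)+O(G),&l_1<0.\end{cases}$$

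In the second case we need finer information. Using $p_i-p_{i'}=(\hat l_i-l_i)-(\hat s_i-s_i)$ in (10), we obtain

$$\hat e_2=-1+O(\lambda B),\qquad (1+\lambda)\hat l_2=2+\lambda\big(l_2+O(B)\big).\tag{11}$$

If $l_2$ exceeds a suitable constant multiple of $B$, then $\hat l_2>0$. Otherwise $\lambda B=O(B^2/G^3)=o(1)$, and again $\hat l_2>0$.

In both cases, then, $\hat l_2>0$, $\hat l_1\in[-3E,0)$ and $2\hat l_1\le\hat e_2$. No inactive edge becomes active, so the model bounds $\Phi$ from above at the trial point. Thus $\rho\ge1$ and the step is accepted.

If the new $e_2$ is nonnegative, we have another return state. Otherwise $l_1\le e_2/2<0$, and (9) gives $l_2\le2B+2E\le3B$. This is a launch state with the indices exchanged.

*Progress per step.* Since $\hat l_2=O(E)$ and $\eta\ge\tilde m$, we have $l_2=O(B)$ after $O(\log G)$ return steps. From then on $\hat e_2\le-\frac12$, by (11) when $l_1<0$ and directly otherwise. After another $O(\log G)$ steps, $e_2<0$. Every return phase thus has length $O(\log G)$.

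At an accepted launch, $\tau=O(G^2)$ implies $\hat\mu=\Omega(1/(G^2B))$. Each step at most halves $\hat\mu$. In that launch and throughout the following return phase, $\lambda\ge\hat\mu G$ is therefore bounded below independently of $\gamma$. So the displacement $\eta G/\lambda$ of particle 5 is bounded independently of $\gamma$, which completes the induction.

Reaching $u_5>R/4=S/(4\gamma)$ takes at least $c/\gamma$ iterations for some $c>0$. Until then the last row of the plan is zero. ∎

### B.4 Proof of Theorem 3

Index rows and columns by $0,\dots,4$, and now write $y=\alpha\oplus\beta-C$. Call the entries $(1,0),(0,2),(3,0),(0,4)$ *links* $1,2,3,4$, with link indices taken modulo 4.

The links and the diagonal form a spanning tree. For every $C$ there is therefore a point $x^*$ with $y_{ii}=\gamma/5$ and with $y=0$ on the links. We take the positive cost matrices for which the other 16 entries of $y$ are negative at $x^*$. This set is open and nonempty. For these costs $g(x^*)=0$, and the optimal plan is $I/5$.

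Put $\psi=(\alpha-\alpha^*,\beta^*-\beta)$. Near $x^*$, the active graph consists of the diagonal and some of the links. If $L$ is its Laplacian, then

$$f-f^*=\tfrac12\psi^TL\psi,\qquad \psi^+=\lambda(L+\lambda I)^{-1}\psi.\tag{12}$$

The iteration matrix is stochastic, so iterates that start near $x^*$ remain near it.

Let *block* $i$ consist of row $i$ and column $i$. Put $\chi_i=1$ for odd $i$ and $\chi_i=-1$ for even $i$. The value $y_i$ of link $i$ is $\chi_i$ times the difference between $\psi$ at its end in block $i$ and $\psi$ at its end in block $0$. If the link is active, summing $L\psi^+=\lambda(\psi-\psi^+)$ over block $i$ gives

$$y_i^+=\chi_i\lambda\sum_{\text{block }i}(\psi-\psi^+).\tag{13}$$

Say that $\psi$ is in *state $(i,H)$ with error $\epsilon$*, where $H>0$, if the following hold for some real $M$:

- $\psi$ is within $\epsilon H$ of $M+\chi_iH$ on block $i$, and within $\epsilon H$ of $M$ on the other blocks;
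- link $i+1$ is negative, and the other three links are positive.

States with error at most $1/100$ contain a nonempty open subset of every neighborhood of $x^*$.

In such a state the active graph has two components: block $i+1$, and the other eight vertices. The mean of $\psi$ is within $\epsilon H$ of $M$ on the first, and within $\epsilon H$ of $M+\chi_iH/4$ on the second. Let $H^+$ be the distance between the two means, so that

$$|H^+/H-\tfrac14|\le2\epsilon .$$

By (12), $\psi^+$ is within $O(\lambda H)$ of the mean on each component. Hence $y^+_{i+1}=H^++O(\lambda H)$. By (13),

$$\frac{(y_i^+,\ y_{i-1}^+,\ y_{i-2}^+)}{\lambda H}=\Big(\frac32,\ \frac12,\ -\frac12\Big),$$

up to an error of at most $4\epsilon+O(\lambda)$ in each entry. Since $i-2\equiv i+2$, the new point is in state $(i+1,H^+)$ with error $O(\lambda)$. For a small absolute constant $\bar\lambda$, this error is at most $1/100$, and the pattern continues forever.

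In each state, (12) gives

$$(1-2\epsilon)^2H^2\le2(f-f^*)\le\big((1+2\epsilon)^2+32\epsilon^2\big)H^2 .$$

Together with $0.23\le H^+/H\le0.27$, this proves the two stated bounds. If $\lambda_k\to0$, the errors tend to zero and the ratio tends to $1/16$.

For S5N, the full step decreases $f$ and is therefore selected. The quadratic model is bounded below by $f^*$, so $\rho_k\ge0.9$. Consequently $\mu_k\le\max\{\mu_0,\kappa\}$ and $\lambda_k=O(H_k^\delta)$. If $H_0$ is small enough, induction gives $\lambda_k\le\bar\lambda$ for all $k$, and $\lambda_k\to0$. ∎

### B.5 Proof of Theorem 4

Put $L=n+m$ and $N=2J+2$, so that the shift is $\lambda=3NL$. Every generalized Hessian has norm at most $L$, and the gradient is $L$-Lipschitz.

Let $f_i$ be the objective of stage $i$ and $\bar x$ its starting point. We first find a vector $r$ such that

$$\|r\|\le(1-1/N)\zeta_i\gamma_i,\qquad f_i(x)\ge f_i(\bar x)+\langle r,x-\bar x\rangle-2\gamma_i^2\quad\text{for all }x.\tag{14}$$

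For $i=0$, take $r=0$. With $t=\|(\alpha\oplus\beta-C)_+\|_F$, we have $f_0(x)\ge t^2/2-\gamma_0(t+1)\ge-2\gamma_0^2$, because $\gamma_0\ge1$.

For $i\ge1$, take $r=\frac12\nabla f_{i-1}(\bar x)$. The previous stopping rule gives the bound on $\|r\|$. Let $Y=(\bar\alpha\oplus\bar\beta-C)_+$. The inequality $\frac12\|y_+\|_F^2\ge\langle Y/2,y\rangle-\|Y\|_F^2/8$ yields

$$f_i(x)\ge f_i(\bar x)+\langle r,x-\bar x\rangle-\|Y\|_F^2/8 .$$

Since $\|Y\|_F\le\|Y\mathbf 1\|\le2\gamma_{i-1}=4\gamma_i$, this proves (14).

In each step of the stage, $-\langle g,p\rangle\ge\lambda\|p\|^2$ and $\zeta_i\gamma_i<\|g\|\le(\lambda+L)\|p\|$. The function $f_i-\langle r,\cdot\rangle$ therefore decreases by at least

$$\Big(\lambda-\frac L2-\big(1-\tfrac1N\big)(\lambda+L)\Big)\|p\|^2\ \ge\ L\|p\|^2\ \ge\ \frac{\zeta^2\gamma_i^2}{64N^2L}.$$

By (14), its total decrease is at most $2\gamma_i^2$. Each stage thus has at most $128N^2L/\zeta^2$ steps. Summing over the $J+1$ stages gives the stated bound. ∎
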